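# The Age of Updates in Multi-Hop Relay Networks: Ordering Poisson-Triggered Vacations by Their Autocorrelation

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study status updates that cross a line of First-Come-First-Served (FCFS) relays with unlimited buffers. One relay takes vacations that are started by an exponential timer and have i.i.d. durations of finite variance. These vacations are independent of the rest of the network, and the later hops have stationary speeds independent of the traffic and of the earlier hops. We prove that, for a fixed fraction of time on vacation, lowering the autocorrelation of the relay's availability at every lag cannot raise the end-to-end age, in the increasing convex order. The number of hops, the generation process and the packet sizes are arbitrary. Hence shorter and more frequent vacations never hurt when their durations are exponential or hyperexponential, or when they are spent relaying local Poisson streams with general packet sizes. For exponential packet sizes and periodic updates, we allow finite buffers and arbitrary time-varying links, and show that the autocorrelation condition is necessary and sufficient. We also show that faster switching can raise the age when vacations have constant length, and by an arbitrarily large factor when servers slow down instead of stopping.

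## I. INTRODUCTION

The Age of Information (AoI) measures how old the freshest update held by a monitor is [1]. In a sensor network, an update usually passes through several devices that also sleep, compute or carry other traffic. The share of time given to these tasks is often imposed, while the way it is cut into pieces can be chosen.

In [2], Maatouk, Assaad and Ephremides asked whether many short vacations or a few long ones are better for the age. For one M/M/1 server with exponential on and off times, their numerical results favored short vacations. They proposed several relayed streams and multi-hop systems as the next steps. Single servers with vacations or outages were studied further in [3]–[5], and a server with a good and a bad state in [6]. For multi-hop networks, age-optimal disciplines were identified in [7], and the age in a line of preemptive servers was computed in [8].

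In queueing theory, the corresponding question for a modulated arrival rate is Ross's second conjecture [9]. It was proved for classes of Markov arrival rates in [10], [11]; see [12] for a survey. Recently, it was disproved in [13] for general environments and service laws. The main tool behind the positive results is the supermodular order. This order does not control a modulated server that is followed by other servers, as Proposition 2 below shows. The average age adds a second difficulty, since it weights each delay by an inter-generation time on which that delay depends.

In this work, we answer the question of [2] for any number of hops and any number of locally relayed Poisson streams. The answer follows from a comparison theorem: two vacation processes with exponential timers and the same mean are ordered for the end-to-end age as soon as their autocorrelations are ordered. No formula for the age is needed. We are not aware of an earlier result of this kind.

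The proof has two parts. The first is an identity that writes the difference between two renewal processes as a sum of second differences weighted by the difference of their autocorrelations. It plays the role that Slepian's comparison [14] has for Gaussian processes, and rests on the regenerative structure studied by Kingman [15]. In each second difference, the server is off throughout the interval between the two perturbed instants. The second part shows that such second differences are nonnegative in a network. It uses the translation-submodularity inequality of discrete convex analysis [16]; related lattice arguments for queues appear in [17].

Section II gives the model, and Section III states the theorems and their applications. Section IV contains the counterexamples, and Section V concludes. The longer proofs are in the appendices.

## II. SYSTEM MODEL

Packet $j$ is generated at time $\alpha_j$. These times are nondecreasing and have no accumulation point. Each packet crosses hops $1,\dots,n$, has size $\sigma_{j,k}>0$ at hop $k$, and reaches the monitor at time $D_j$. The age is
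$$\Delta(t)=t-\sup\{\alpha_j: D_j\le t\}. \tag{1}$$

Hop $k$ is a FCFS server with an unlimited buffer and a speed $v_k(t)\ge0$, $t\in\mathbb R$. Speeds are locally integrable and have infinite integral over $[0,\infty)$. Interrupted transmissions are resumed. For a speed path $v$, let
$$T_v(a,u)=\inf\Big\{t\ge a:\int_a^t v\ge u\Big\}.$$
If packets $1,\dots,m$ of sizes $\sigma_1,\dots,\sigma_m$ reach an empty hop at times $a_1,\dots,a_m$, the FCFS recursion gives their departure times as
$$d_j=\max_{l\le j}T_v(a_l,\sigma_l+\dots+\sigma_j). \tag{2}$$

**Definition 1.** *A Poisson-triggered vacation process is a stationary alternating renewal process $X(t)\in\{0,1\}$. Its on periods are exponential with rate $s$, and its off periods (the vacations) are i.i.d. with finite second moment. We write*
$$\pi=P(X(0)=1),\qquad p(t)=P(X(t)=1\mid X(0)=1).$$

The autocovariance of $X$ is $\pi(p(t)-\pi)$. Since the timer is memoryless, $X$ regenerates whenever it is observed to be on. Thus, for $t_1<\dots<t_m$,
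$$\mathbb E\big(X(t_1)\cdots X(t_m)\big)=\pi\prod_{l=1}^{m-1}p(t_{l+1}-t_l). \tag{3}$$

We single out a hop $i$ whose speed is such a process $X$.

**Assumption A.** *The following three groups are independent, and the third is jointly stationary:*

1) *the generation times, all packet sizes, and the speeds of the hops before $i$;*
2) *the process $X$;*
3) *the speeds of the hops after $i$.*

Any dependence is allowed within the first group and within the third.

For random variables that are bounded below, $Z_1\le_{\rm icx}Z_2$ means that $\mathbb E\phi(Z_1)\le\mathbb E\phi(Z_2)$ for every nondecreasing convex $\phi$, with $+\infty$ allowed. It is enough to check $\phi(z)=(z-y)^+$ for all $y$.

By *steady state* we mean the following. The generation times, marked by the sizes, are jointly stationary with the speeds and are unbounded in both directions. The time $D_j$ is the increasing limit, as $M\to\infty$, of the delivery time obtained by discarding the packets generated before $-M$. The law of $\Delta(t)$ then does not depend on $t$, and $\mathbb E\Delta$ is the average age. The next observation is standard; see [18], [19] for related forms.

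**Lemma 1.** *In steady state, $\Delta$ has the law of the delivery time of the first packet generated at or after time $0$.*

*Proof:* Packets are delivered in order. Hence $\Delta(0)>y$ exactly when the first packet generated at or after $-y$ is undelivered at time $0$. Shift time by $y$. ∎

## III. AGE COMPARISON

Let $X_1$ and $X_2$ be Poisson-triggered vacation processes with the same $\pi$. Their timer rates and duration laws may differ. Superscripts $(1)$ and $(2)$ indicate which one is used at hop $i$. The condition of interest is
$$p_1(t)\le p_2(t)\qquad\text{for all }t\ge0. \tag{4}$$

**Theorem 1.** *Suppose that Assumption A and (4) hold. Then, for every packet $j$ and conditionally on the first group,*
$$D_j^{(1)}\le_{\rm icx}D_j^{(2)},$$
*both in a network that starts empty and in steady state. Consequently, in steady state,*
$$\Delta^{(1)}\le_{\rm icx}\Delta^{(2)}.$$

*Proof:* See Appendix A. ∎

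The theorem orders the average age and every nondecreasing convex penalty of the age. It also orders the delay $D_j-\alpha_j$ and the peak age $D_j-\alpha_{j-1}$ of each packet. If the hops have stationary speeds that are independent of one another and of the traffic, it can be applied to each hop in turn.

With exponential sizes, much more can be allowed in the rest of the network. We call the following variant an *exponential line*:

- The network is empty at time $0$. The sizes are i.i.d. exponential with mean one and are independent of everything else.
- Hop $i$ has speed $v_i(t)X(t)$, and hop $k\ne i$ has speed $v_k(t)$. The generation times and the locally integrable processes $v_1,\dots,v_n\ge 0$ have any joint law, stationary or not, and are independent of $X$.
- Hop $k\ge2$ holds at most $B_k\in\{1,2,\dots,\infty\}$ packets, and hop $k-1$ pauses while hop $k$ is full.

Let $Q(t)$ be the number of packets generated but not delivered by time $t$. The updates are *periodic* if $\alpha_j=j\tau$ for $j\ge1$ and the monitor starts with time stamp $0$.

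**Theorem 2.** *The following statements are equivalent.*

1) *Condition (4) holds.*
2) *In every exponential line, $Q^{(1)}(t)\le_{\rm icx}Q^{(2)}(t)$ for all $t$.*
3) *In every exponential line with periodic updates, $\Delta^{(1)}(t)\le_{\rm icx}\Delta^{(2)}(t)$ for all $t$.*
4) *In every one-hop exponential line with periodic updates, $\mathbb E\Delta^{(1)}(t)\le\mathbb E\Delta^{(2)}(t)$ for all $t$.*

*Proof:* See Appendix B. ∎

The necessity part uses time-varying links. We do not claim that (4) is necessary in the setting of Theorem 1.

### A. Application 1: Short and frequent vacations

Replacing $X(t)$ by $X(ct)$ makes vacations $c$ times more frequent and $c$ times shorter. It keeps $\pi$, and therefore the time available to the other tasks.

**Corollary 1.** *Under Assumption A, let hop $i$ have speed $X(ct)$. If $p$ is nonincreasing, the steady-state age is nonincreasing in $c$ in the increasing convex order. This holds when the vacation law is exponential or a finite mixture of exponentials. Among such mixtures with a given mean and timer rate, the exponential law gives the smallest age in this order.*

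*Proof:* The process $X(ct)$ has the function $p(ct)$, so the first claim is Theorem 1. For a mixture, $X$ is the indicator of the center of a star-shaped Markov chain. This chain is reversible, so
$$p(t)=\pi+\sum_l b_le^{-\gamma_lt},\qquad b_l\ge0,\quad\gamma_l>0,$$
which is nonincreasing. Moreover, $\sum_l b_l=1-\pi$ and $\sum_l b_l\gamma_l=s$. Jensen's inequality gives $p(t)\ge\pi+(1-\pi)e^{-st/(1-\pi)}$, and the right side is the function $p$ of exponential vacations. ∎

With one hop, Poisson updates and exponential sizes and vacations, this proves the observation of [2] at every generation rate. It therefore also holds after the generation rate is optimized.

### B. Application 2: Relay of several streams

Suppose that hop $i$ relays finitely many independent Poisson streams. They have preemptive priority over the updates, are buffered without loss, and use no other hop of the line. Their packet sizes are i.i.d. within each stream and have finite second moments, and their total load is below one. The vacations are then the busy periods of a stationary M/G/1 queue.

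**Corollary 2.** *Under Assumption A, neither of the following changes can raise the steady-state age, in the increasing convex order:*

1) *multiplying the rate of any one relayed stream by $c>1$ and dividing its packet sizes by $c$;*
2) *replacing the size law of any one relayed stream by a law that is smaller in the convex order.*

*Proof:* Both changes preserve the load, and hence $\pi$. Let $Y(t)$ be the total work brought by the relayed streams during $[0,t]$. Takács's ballot theorem [20] gives the probability that an initially empty M/G/1 queue is empty at time $t$ as
$$p(t)=\mathbb E\big(1-Y(t)/t\big)^+.$$
By Theorem 1, it suffices to show that $Y(t)$ decreases in the convex order. This order is preserved by independent sums and by mixtures, which settles the second change. The first change replaces the input $Z(t)$ of one stream by $Z(ct)/c$. Since $Z$ has exchangeable increments, $Z(ct)/c=\mathbb E(Z(t)\mid Z(ct))$, and Jensen's inequality applies. ∎

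## IV. COUNTEREXAMPLES

In both examples the network is in steady state, the sizes are constant, and updates are generated with period one and a uniform phase.

### A. Vacations of constant length

The monotonicity of $p$ cannot be dropped from Corollary 1.

**Proposition 1.** *There is a two-hop line with the following properties. The first hop takes Poisson-triggered vacations of constant length, and the second has constant speed. The average age is finite at $c=1$ and at $c=4/3$, and it is strictly larger at $c=4/3$.*

*Proof:* See Appendix C. ∎

### B. Servers that slow down

It is also essential that the server stops. Let each of $n$ hops have an independent stationary two-state Markov speed, equal to $\varepsilon\in(0,1)$ with probability $\eta\in(0,1)$ and to $1$ otherwise. Multiplying the switching rates by $c>1$ lowers the autocorrelation at every lag. It also lowers each speed process in the supermodular order [11], [12].

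**Proposition 2.** *Let*
$$1<\kappa<\frac{3+n}{3+n(\eta+(1-\eta)\varepsilon)}.$$
*One can choose the sizes, append one hop of constant speed, and find $c_1<c_2$ such that the average age is finite at both speeds and is more than $\kappa$ times larger at $c_2$ than at $c_1$.*

*Proof:* See Appendix D. ∎

Such a $\kappa$ exists already for $n=1$. It can be arbitrarily large when $n$ is large and $\varepsilon,\eta$ are small. Together with Corollary 1, this settles the case of a server that switches between two distinct speeds as a Markov chain: faster switching is harmless in every line satisfying Assumption A if and only if the lower speed is zero.

## V. CONCLUSION

For Poisson-triggered vacations with a given mean availability, and under the stated independence assumptions, a pointwise comparison of autocorrelations orders the age at the end of a FCFS line of any length. This justifies serving local Poisson cross traffic in small pieces and taking short exponential vacations. The same advice can be wrong for vacations of constant length and for links that only slow down. Theorem 1 does not cover priority streams that share several consecutive hops with the updates, and that case remains open.

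## APPENDIX A
### PROOF OF THEOREM 1

Both theorems use the following elementary fact.

**Lemma 2.** *Let $V\ge0$ and let $\phi$ be nondecreasing and convex. If*
$$z^{01}\le\min(z^{11},\,z^{00}+V),\qquad z^{10}\le\max(z^{11}-V,\,z^{00}), \tag{5}$$
*then $\phi(z^{01})+\phi(z^{10})\le\phi(z^{00})+\phi(z^{11})$.*

*Proof:* If $z^{11}-V\le z^{00}$, then $z^{10}\le z^{00}$ and $z^{01}\le z^{11}$. Otherwise, the left side is at most $\phi(z^{00}+V)+\phi(z^{11}-V)$. These two arguments lie in $[z^{00},z^{11}]$ and have sum $z^{00}+z^{11}$, so convexity applies. ∎

*1) Reduction to one hop.* Fix $\phi(z)=(z-y)^+$. It suffices to compare $\mathbb E\phi(D_m)$ for packets $1,\dots,m$ entering an empty network. The steady-state claims then follow by monotone convergence and Lemma 1.

Condition on the first group of Assumption A. The sizes and the arrival times $a_1\le\dots\le a_m$ at hop $i$ are now deterministic. Since the other two groups are stationary, we may take $a_1\ge0$.

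For $d\in\mathbb R^m$, let $\Psi(d)$ be the delivery time of packet $m$ obtained by applying (2) at the hops after $i$, with input $d$. If $i=n$, put $\Psi(d)=d_m$. By (2), $\Psi(d)=\max_l\psi_l(d_l)$ for random nondecreasing functions $\psi_l$. Therefore:

- $\Psi$ is nondecreasing and preserves coordinatewise maxima.
- For fixed $d$ and $V$, the variable $\Psi(d-V)+V$ has the law of $\Psi(d)$, by stationarity. Here $V$ is subtracted from every coordinate.

Put $f(d)=\mathbb E\phi(\Psi(d))$. This function is nondecreasing, and $f(d+V)\le f(d)+V$ for $V\ge0$. If it is infinite somewhere, it is infinite everywhere and there is nothing to prove. Otherwise it is 1-Lipschitz for the maximum norm. We must show that
$$\mathbb Ef(d^{(1)})\le\mathbb Ef(d^{(2)}), \tag{6}$$
where $d^{(1)}$ and $d^{(2)}$ are the departure vectors from hop $i$.

*2) Reduction to slots.* For $0<\delta\le1$, replace $X(t)$ by $X(\delta\lfloor t/\delta\rfloor)$. As $\delta\to0$, the cumulative service converges locally uniformly. For fixed $a$ and $u>0$, the time $T_X(a,u)$ almost surely lies in the interior of an on period, because the timer is exponential. Hence the departure times (2) converge almost surely.

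They are also dominated. For every $\delta\le1$, all $m$ packets leave by the end of the first on period that starts after $a_m$ and is longer than $1+\sum_j\sigma_{j,i}$. This time is integrable, by Wald's identity and the finite second moment of the vacations. It therefore suffices to prove (6) for each fixed $\delta$.

Call slot $b\in\{0,1,\dots\}$ *open* if $X(b\delta)=1$. By regeneration, the open slots $t_1<t_2<\cdots$ form a stationary renewal process. For $X_\nu$, $\nu=1,2$, let $F_\nu$ be the law of its gaps and put
$$r_\nu(l)=\sum_{l'>l}F_\nu(l'),\qquad e_\nu(l)=\pi r_\nu(l),\qquad \bar e_\nu(l)=\sum_{l'>l}e_\nu(l'),\qquad l\ge0.$$
The mean gap is $1/\pi$, and $e_\nu$ is the law of $t_1$. The domination above shows that $t_1$ has finite mean, so $\bar e_\nu$ is summable. The renewal sequence is $p_\nu(l\delta)$. Define
$$q(l)=p_2(l\delta)-p_1(l\delta)\ge0,\qquad q(0)=0.$$

Let $J(t_1,t_2,\dots)$ be the value of $f(d)$ when the open slots are $t_1,t_2,\dots$. Opening an additional slot cannot increase $J$. Moreover, $J$ depends only on the first
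$$K=\lceil a_m/\delta\rceil+\Big\lceil\sum_j\sigma_{j,i}/\delta\Big\rceil$$
open slots, and $0\le J\le C+\delta t_K$ for a constant $C$.

Let $x$ be a finite, possibly empty, increasing sequence of slots, and let $b$ be a later slot. Let $Y_b$ be a renewal sequence that starts at $b$ and has gap law $F_1$. Define
$$h(x,b)=\mathbb EJ(x,Y_b),\qquad g(x,b)=\sum_lF_1(l)h(x,b+l)-h(x,b).$$
Deleting the first slot of $Y_b$ has the same effect in law as delaying all of $Y_b$ by an independent gap. Hence $g(x,b)$ is the expected cost of closing slot $b$. In particular $g\ge0$, and $g(x,b)=0$ when $x$ has $K$ entries.

*3) The network inequality.* Let $x^+$ be $x$ followed by one more open slot, which is still earlier than $b$. We claim that
$$g(x,b)\ge g(x^+,b). \tag{7}$$
Draw $L$ from $F_1$ independently of $Y_b$, and put $V=L\delta$. Consider the four patterns of open slots
$$00:\ (x^+,Y_b),\qquad 10:\ (x,Y_b),\qquad 01:\ (x^+,Y_b+L),\qquad 11:\ (x,Y_b+L).$$
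Fix $a\ge0$ and $u>0$, and let $T^{00},\dots,T^{11}$ be the four values of $T(a,u)$. They satisfy (5), for the following reasons.

- $T^{01}\le T^{11}$, since pattern $01$ has one more open slot.
- $T^{01}\le T^{00}+V$, since all service that pattern $00$ supplies during $[a,T^{00}]$ is supplied by pattern $01$ at the same time or $V$ later.
- If $a\ge b\delta$, then $T^{10}=T^{00}$.
- If $a<b\delta$ and $T^{10}\le b\delta$, the work is completed within the slots of $x$. The extra slot of $x^+$ comes later, so again $T^{10}=T^{00}$.
- If $a<b\delta<T^{10}$, patterns $10$ and $11$ have the same positive amount of work left at time $b\delta$. Hence $T^{10}=T^{11}-V$.

The relations (5) are preserved by the maxima in (2). So the four departure vectors $d^{00},\dots,d^{11}$ satisfy them coordinatewise. Using one realization of $\Psi$, independent of $(Y_b,L)$, set
$$z^{00}=\Psi(d^{00}),\qquad z^{01}=\Psi(d^{01}-V)+V,$$
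$$z^{10}=\Psi(d^{10}),\qquad z^{11}=\Psi(d^{11}-V)+V.$$
These numbers satisfy (5), because $\Psi$ is nondecreasing and preserves maxima. Apply Lemma 2 and average over $\Psi$. By the stationarity property of Step 1,
$$f(d^{11})-f(d^{10})\ge f(d^{01})-f(d^{00}).$$
Averaging over $Y_b$ and $L$ gives (7).

We also record two bounds. The second item of the list holds with any initial sequence in place of $x^+$, so $g\le\mathbb EV=\delta/\pi$. Next, let $\nabla h(x,b)=h(x,b+1)-h(x,b)$. Once $b\delta\ge a_m$, delaying $Y_b$ by one slot raises each departure time by an amount in $[0,\delta]$. Hence $\nabla h(x,\cdot)$ is bounded for each $x$. Summation by parts gives
$$g(x,b)=\sum_{l\ge0}r_1(l)\nabla h(x,b+l). \tag{8}$$

*4) The comparison identity.* Hats denote generating functions in a variable $\zeta$ with $|\zeta|<1$. The renewal equation gives
$$\hat q=\frac1{1-\hat F_2}-\frac1{1-\hat F_1},\qquad\text{so}\qquad \hat F_2-\hat F_1=(1-\hat F_2)\,\hat q\,(1-\hat F_1).$$
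We have $\hat r_\nu=(1-\hat F_\nu)/(1-\zeta)$, and $\bar e_\nu$ has the generating function $(1-\pi\hat r_\nu)/(1-\zeta)$. It follows that
$$r_2-r_1=(F_2*q-q)*r_1,\qquad \bar e_2-\bar e_1=e_2*q*r_1. \tag{9}$$
Since $q\ge0$, the second identity shows that $q$ is summable. All the rearrangements below are therefore absolutely convergent.

From now on, let $t_1,t_2,\dots$ be the open slots of $X_2$. Put $x_k=(t_1,\dots,t_k)$, with $x_0$ empty. For $k\ge1$, let $H_k=\mathbb Eh(x_{k-1},t_k)$. This is the mean of $J$ when the first $k$ open slots come from $X_2$ and the later gaps have law $F_1$. Then $H_K=\mathbb Ef(d^{(2)})$. Put $H_0=\sum_le_1(l)h(x_0,l)=\mathbb Ef(d^{(1)})$.

Summation by parts, (9) and (8) give
$$H_1-H_0=\sum_l(\bar e_2-\bar e_1)(l)\,\nabla h(x_0,l)=\sum_{l\ge1}q(l)\,\mathbb Eg(x_0,t_1+l).$$
For $k\ge1$, the same steps, applied conditionally on $x_k$, give
$$\begin{aligned}H_{k+1}-H_k&=\mathbb E\sum_{l\ge1}(r_2-r_1)(l)\,\nabla h(x_k,t_k+l)\\&=\sum_{l\ge1}q(l)\,\mathbb E\big[g(x_k,t_{k+1}+l)-g(x_k,t_k+l)\big].\end{aligned}$$
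Add these equations for $k=0,\dots,K-1$ and use $g(x_K,\cdot)=0$. The result is
$$H_K-H_0=\sum_{l\ge1}q(l)\sum_{k=1}^K\mathbb E\big[g(x_{k-1},t_k+l)-g(x_k,t_k+l)\big]. \tag{10}$$
Each bracket is nonnegative by (7), and $q\ge0$ by (4). This proves (6). ∎

## APPENDIX B
### PROOF OF THEOREM 2

*1) implies 2).* With exponential sizes, hop $k$ can be driven by a Poisson process of service opportunities with intensity $v_k$. At hop $i$, an opportunity at time $u$ is kept only if $X(u)=1$. Condition on the generation times and on all opportunities before this deletion. Let $u_1<\dots<u_m$ be those of hop $i$ in $[0,t]$. For a nondecreasing convex $\phi$, we then have
$$\phi(Q(t))=J(X(u_1),\dots,X(u_m))$$
for a deterministic function $J$ on $\{0,1\}^m$.

Expand $J(x)=\sum_SJ_S\prod_{l\in S}x_l$. By (3), the mean of a nonconstant monomial is $\pi$ times a product over the consecutive pairs of $S$. Change the factors from $p_1$ to $p_2$ one at a time, from left to right. Collecting the terms in which the pair $(a,b)$ is changed gives
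$$\mathbb EJ^{(2)}-\mathbb EJ^{(1)}=\pi\sum_{a<b}(p_2-p_1)(u_b-u_a)\;\mathbb E\big[J^{00}-J^{10}-J^{01}+J^{11}\big]. \tag{11}$$
In the bracket, a first superscript $1$ means that opportunity $a$ is deleted, and a second superscript $1$ means that opportunity $b$ is deleted. The other coordinates are common to the four terms:

- Those strictly between $a$ and $b$ are zero.
- Those before $a$ are drawn from $X_2$ given $X_2(u_a)=1$.
- Those after $b$ are drawn independently from $X_1$ given $X_1(u_b)=1$.

Indeed, the bracket retains exactly the sets $S$ in which $a$ and $b$ are consecutive elements, and (3) gives the required products on the two sides.

We show that the bracket is nonnegative on every path. Let $N=(N_0,\dots,N_n)$ count the generated packets and the departures from each hop. A generation adds one to $N_0$. An opportunity at hop $k$ performs
$$N_k\leftarrow\min(N_k+1,\;N_{k-1},\;N_{k+1}+B_{k+1}),$$
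with the last term omitted for $k=n$. On $\mathbb Z^{n+1}$, these maps are nondecreasing, preserve coordinatewise minima, and commute with adding one to all coordinates.

If opportunity $a$ would move no packet, the bracket is zero. Otherwise, let $y$ and $y'$ be the states just before $u_b$ when $a$ is kept and deleted, respectively. Then $y-1\le y'\le y$. Also $y'_i=y_i-1$, because hop $i$ has no opportunity in between. In state $y'$, hop $i$ can move a packet: it could at time $u_a$, and its neighbors' counts have not decreased. Just after $u_b$, we therefore have
$$N^{10}\ge\max(N^{11},\,N^{00}-1),\qquad N^{01}\ge\min(N^{11}+1,\,N^{00}).$$
All later events are common to the four systems and preserve these relations. The count $N_0(t)$ is the same in all four. Hence the values of $Q(t)=N_0(t)-N_n(t)$ satisfy (5) with $V=1$ and with the labels $01$ and $10$ exchanged. Lemma 2 shows that the bracket is nonnegative, and (11) gives 2).

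*2) implies 3), and 3) implies 4).* With periodic updates, $\Delta(t)=\tau Q(t)+(t\bmod\tau)$. Statement 4) is a special case of 3).

*4) implies 1).* Fix $y>0$, $\tau>y+1$ and $0<\epsilon<\min(y,1)$. Let $v_1=1/\epsilon$ on $[\tau,\tau+\epsilon]\cup[\tau+y,\tau+y+\epsilon]$, and $v_1=0$ elsewhere. By time $t=\tau+y+\epsilon$, one packet has been generated, so
$$\mathbb E\Delta(t)=t-\tau+\tau\,\mathbb E\exp\Big(-\int v_1X\Big).$$
As $\epsilon\to0$, the last expectation tends to
$$\mathbb Ee^{-X(0)-X(y)}=1-2(1-e^{-1})\pi+(1-e^{-1})^2\pi p(y).$$
Hence 4) forces $p_1(y)\le p_2(y)$. ∎

## APPENDIX C
### PROOF OF PROPOSITION 1

By Lemma 1, the average age is $1/2$ plus the mean delay. Let the first hop have timer rate $cs$, vacation length $1/c$ and packet size $\sigma$, where $c\in\{1,4/3\}$. Let the second hop have transmission time $1-\gamma$, with $\gamma=1/32$. By (2), a packet generated at time $0$ has delay
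$$\sup_{0\le m\le l}\big[T(-l,(l-m+1)\sigma)+(m+1)(1-\gamma)\big].$$
The terms with index $l$ are at most $2+P_l-(l+1)(\gamma-\sigma)$. Here $P_l$ counts the vacations triggered during $(l+1)\sigma$ units of on time, so it is Poisson with mean $cs(l+1)\sigma$. If $\sigma(1+cs)<\gamma$, the positive parts of these bounds have summable means. The mean delay is then finite.

Let $R(t)\le1$ be the remaining vacation time at $t$. As $\sigma\downarrow0$, every term decreases. By dominated convergence, the mean delay tends to
$$1-\gamma+\mathbb E\max_{0\le l\le32}\big(R(-l)-l\gamma\big). \tag{12}$$
Now let $s\to\infty$. The on periods shrink to the points of a uniformly shifted lattice of spacing $1/c$. Thus $(R(-l))_{l\le32}$ converges in law to $(\{U+cl\}/c)_{l\le32}$, where $U$ is uniform on $[0,1]$ and braces denote the fractional part.

For $c=1$, the expectation in (12) tends to $1/2$. For $c=4/3$, the indices $l=0,1,2$ alone show that its limit is at least
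$$\tfrac34\,\mathbb E\max\big(\{U\},\{U+\tfrac13\},\{U+\tfrac23\}\big)-2\gamma=\tfrac34\cdot\tfrac56-\tfrac1{16}=\tfrac9{16}.$$
It remains to choose $s$ large and then $\sigma$ small. ∎

## APPENDIX D
### PROOF OF PROPOSITION 2

Give the packets size $\varepsilon/2$ at each of the first $n$ hops, so that a transmission there takes at most $1/2$. Let the last hop have transmission time $1-\gamma$, with $0<\gamma<1$.

Let $S_j$ be the time that the packet generated at time $j$ needs to clear the first $n$ hops. Iterating (2) expresses $S_j$ as a supremum over chains of transmissions. A chain that starts with packet $j-l$ has $l+n$ transmissions and contributes at most $(n-l)/2$. Hence $S_j\le n/2$, and $S_j$ is determined by the speeds on $[j-n,j+n]$. If these speeds are constant on that interval, then $S_j=\sum_{k\le n}\varepsilon/(2v_k)$. The average age is
$$\tfrac32-\gamma+\mathbb E\sup_{l\ge0}(S_{-l}-l\gamma). \tag{13}$$

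Take $c_2=1$. With positive probability, all $n$ hops are slow throughout $[j-n,j+n]$, and then $S_j=n/2$. By ergodicity, this almost surely happens for some $j\le0$. So (13) tends to $(3+n)/2$ as $\gamma\downarrow0$.

For fixed $\gamma$, only the indices $l\le n/(2\gamma)$ matter in (13). As $c\downarrow0$, the probability that some speed changes in the relevant bounded interval tends to zero. Thus (13) tends to
$$\tfrac32-\gamma+\tfrac n2\big(\eta+(1-\eta)\varepsilon\big).$$
Choosing first $\gamma$ and then $c_1$ small enough makes the ratio of the two average ages exceed $\kappa$. ∎
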